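# Tight bounds for online scheduling under non-reversible energy sources with single-peaked efficiency and doubling cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the preemptive scheduling problem of Ngueveu, Artigues and Lopez when each task is revealed only at its release date. Every period costs a non-linear function $f$ of the total demand in process. We assume that the efficiency $x/f(x)$ is single-peaked and that $f$ is doubling, that is, $f(2x)\le Kf(x)$. For every such $f$ and every known bound $q$ on the number of distinct durations, we determine the optimal competitive ratio up to a factor depending only on $K$. The ratio is given by an explicit formula in four values of $f$. The upper bound is deterministic and holds against the Dantzig-Wolfe relaxation, while the lower bound holds for randomized algorithms. The ratio is constant for a fixed charge plus a convex doubling cost, and is of order $q^{\gamma(1-\gamma)}$ for $f(x)=x^\gamma$ with $0<\gamma<1$. Its largest order is $\sqrt q$, which two affine sources already attain. For an arbitrary nondecreasing cost, a ratio logarithmic in the window length is achievable if the cost is doubling, and no finite ratio is achievable otherwise.

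**Keywords:** energy-aware scheduling, efficiency functions, online algorithms, competitive analysis, Dantzig-Wolfe bound

**Mathematics Subject Classification:** 68W27, 90B35, 90C27

## 1 Introduction

The efficiency of an energy source depends on its load, so flexible tasks can save energy by running at the right times. Ngueveu, Artigues and Lopez [11] modeled this with preemptive tasks subject to time windows, and an arbitrary function converting the load of a period into a cost. They showed that several non-reversible sources can be aggregated into one such function. They also gave an extended formulation whose relaxation was nearly exact in their experiments.

Their method needs all tasks in advance, whereas the controller of a vehicle or a building learns of tasks over time. Two examples show how the right reaction depends on the source. Under an inclining block tariff, the controller should start early and spread the load. With a source that has a large fixed charge, it should wait and group the tasks. An engine or a fuel cell, which is most efficient at an intermediate load, calls for both. We ask how much must be lost, for a given efficiency function, by not knowing the future.

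Our main result answers this question, up to a constant factor, for every doubling cost with single-peaked efficiency. First, we associate with a cost $f$ and a number $q$ of durations an explicit quantity $\rho(f,q)$, and we show that no randomized algorithm has a ratio below $\rho(f,q)/16$. Second, we give a deterministic algorithm that, knowing $f$ and $q$, pays $O(\rho(f,q))$ times the Dantzig-Wolfe bound. The formula shows that there is only one obstacle within this class of costs: two economies of scale separated by a range in which the cost rises. Third, for arbitrary nondecreasing costs, we show that the doubling condition is exactly what permits a logarithmic ratio, and that neither hypothesis of the main upper bound can be dropped.

Section 2 reviews related work. Section 3 defines the problem and states the results. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 treats arbitrary efficiency functions, and Section 7 concludes.

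## 2 Literature review

The offline problem is NP-hard and was solved by branch-and-price in [11]. Storage was added in [10]. The case of one source with a fixed charge and a linear cost reduces to preemptive busy time with unbounded parallelism, for which Chang, Khuller and Mukherjee [5] gave an exact greedy algorithm.

Online scheduling with convex costs goes back to speed scaling [12], and has been studied for non-preemptive requests in smart grids [9]. For costs of this kind, greedy assignment is known to perform well since the work of Awerbuch *et al.* [1]. Our Lemma 5.1 is a version of that argument, and Section 6 uses the average-rate idea of [12].

For economies of scale, the closest work is by Călinescu, Davies, Khuller and Zhang [4]. They schedule jobs of unit demand on an unlimited supply of machines with different costs and capacities. They obtain a ratio of 8 for unit durations, and a ratio below 16 for non-preemptive jobs of a common duration. Their lower bound on the optimum uses sets of jobs associated with geometrically increasing machine types, and our witness sets play a similar role. Their analysis does not cover different durations, different demands or decreasing efficiency. We allow all three, with preemption, and show that a constant ratio is then impossible in general.

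Azar and Vainstein [2] proved a tight $\Theta(\sqrt{\log\mu})$ bound for clairvoyant dynamic bin packing, where $\mu$ is the ratio of the extreme durations. Their algorithm also trades off separate and common treatment of duration classes. Their jobs are fixed in time and the difficulty lies in choosing a machine. Such jobs leave no decision in our model, so their lower bound does not transfer.

Finally, our algorithm buys a common service once separate services have cost as much. This balancing rule is familiar from TCP acknowledgment [6] and joint replenishment with deadlines [3]. Start-up plus power costs have also been considered in online network design [8], where requests are assigned on arrival. We know of no earlier characterization of the competitive ratio for the model of [11].

## 3 Problem statement and main results

Time is divided into integer periods. Task $i$ has a window $W_i=[r_i,d_i)$, an integer duration $1\le p_i\le |W_i|$ and a real demand $b_i>0$. It must run in $p_i$ distinct periods of $W_i$. We write $b(S)=\sum_{i\in S}b_i$. The *load* $\ell_t$ is the total demand running in period $t$, and the schedule costs $\sum_t f(\ell_t)$. Throughout, $f$ is nondecreasing, $f(0)=0$, and $0<f(x)<\infty$ for $x>0$.

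An online algorithm learns all the data of task $i$ at the start of period $r_i$. It is $c$-competitive if its expected cost is at most $c$ times the offline optimum OPT on every instance. A task is *pending* in period $t$ if $r_i\le t$ and it has run fewer than $p_i$ times before $t$.

The Dantzig-Wolfe relaxation of [11] has a variable $y_{St}\ge0$ for each period $t$ and each set $S$ of tasks whose windows contain $t$:

$$
\mathrm{LP}=\min\Big\{\sum_{S,t}y_{St}f(b(S))\ :\ \sum_S y_{St}=1\ \ \forall t,\quad \sum_t\sum_{S\ni i}y_{St}=p_i\ \ \forall i\Big\}. \tag{1}
$$

Equality can be imposed in the duration constraints because $f$ is nondecreasing. Clearly $\mathrm{LP}\le\mathrm{OPT}$. In the analyses, $y$ denotes a fixed optimal solution of (1).

Let $e(x)=f(x)/x$ be the unit cost, which is the inverse of the efficiency.

- The efficiency is *single-peaked* if, for some $v\in[0,\infty]$, the function $e$ is nonincreasing for $0<x\le v$ and nondecreasing for $x\ge v$.
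- The cost is *$K$-doubling*, with $K\ge2$, if $f(2x)\le Kf(x)$ for all $x$.

Every concave cost has both properties, with $K=2$. So does every aggregate of concave sources, since its cost is the minimum of theirs. In the single-peaked case $f$ is continuous on $(0,v]$, because $f(x)\le f(x')\le (x'/x)f(x)$ for $x\le x'\le v$.

For an integer $q\ge1$, define

$$
\rho(f,q)=\sup_{\substack{0<x_1\le x_2\le x_3\le x_4\\ x_3\le qx_1}}\ \min\left\{\frac{e(x_1)}{e(x_2)},\ \frac{f(x_3)}{f(x_2)},\ \frac{e(x_3)}{e(x_4)}\right\}. \tag{2}
$$

The three ratios measure a gain in efficiency, a rise in cost, and a second gain in efficiency. If the efficiency is single-peaked, then

$$1\le\rho(f,q)\le\sqrt q. \tag{3}$$

Indeed, equal loads give the value 1. If the third ratio exceeds 1, then $x_3<v$, so the first two ratios are at most $x_2/x_1$ and $x_3/x_2$, whose product is at most $q$.

The *class* $P_i$ of task $i$ is the least power of two that is at least $p_i$. An instance with $q$ distinct durations has at most $q$ classes.

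**Theorem 3.1** *Let $f$ have single-peaked efficiency and let $q\ge1$.*

*(a) Every randomized online algorithm has competitive ratio at least $\rho(f,q)/16$ on instances with at most $q$ distinct durations, even if all demands are equal.*

*(b) If $f$ is also $K$-doubling, there is a deterministic online algorithm, given $f$ and $q$, that pays at most $c_K\,\rho(f,q)\,\mathrm{LP}$ on every instance with at most $q$ classes. The constant $c_K$ depends only on $K$.*

These bounds do not depend on the number of tasks, the range of the demands or the horizon.

**Corollary 3.2** *On instances with at most $q$ distinct durations, the optimal competitive ratio is:*

*(i) $O_K(1)$ if $f$ is $K$-doubling and $f(x)=a+g(x)$ for $x>0$, where $a\ge0$ and $g$ is convex and nondecreasing with $g(0)=0$;*

*(ii) $\Theta(q^{\gamma(1-\gamma)})$ if $f(x)=x^\gamma$ with $0<\gamma<1$;*

*(iii) $\Theta(\sqrt q)$ if $q=m^2$ for an integer $m\ge3$ and $f(x)=\min\{1+x/m,\ m+1\}$ for $x>0$.*

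*For durations at most $p$, the worst ratio over $K$-doubling costs with single-peaked efficiency is $O_K(\sqrt{\log p})$ and $\Omega(\sqrt{\log p/\log\log p})$.*

**Proof** In (i), $e$ is continuous and its sublevel sets are intervals, so the efficiency is single-peaked. If $f(x_3)>2f(x_2)$, then $g(x_3)>f(x_3)/2$, and so $e(x_4)\ge g(x_3)/x_3>e(x_3)/2$. Hence $\rho\le2$.

In (ii), the third ratio can be made arbitrarily large. With $s=x_2/x_1$ and $x_3=qx_1$, the other two are $s^{1-\gamma}$ and $(q/s)^\gamma$. The best choice is $s=q^\gamma$.

In (iii), the loads $(1,m,m^2,m^3)$ make all three ratios at least $m/2$, and (3) gives the upper bound.

Finally, durations at most $p$ form at most $1+\lceil\log_2p\rceil$ classes. For the loads used in (iii), the instance of Section 4 has durations at most $m^{3m^2}$. ■

The cost in (iii) aggregates two affine sources. By (i), each of them alone admits a constant ratio.

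**Theorem 3.3** *Let $f$ be any nondecreasing cost, and let $T$ bound the lengths of the windows.*

*(a) If $f$ is $K$-doubling, a deterministic online algorithm pays $O_K(1+\log T)\,\mathrm{LP}$.*

*(b) If $f$ is not doubling for any $K$, no randomized algorithm has a finite ratio, even for unit durations and $T=3$.*

*(c) For the doubling cost $f(x)=\min\{x^2,1\}$, every randomized algorithm has ratio $\Omega(\sqrt{\log T/\log\log T})$, even for unit durations.*

We shall use twice the following *covering fact*: a finite family of intervals has a subfamily with the same union in which no point belongs to more than two intervals. Any minimal subfamily with that union will do.

## 4 Lower bound

This section proves Theorem 3.1(a). We may assume $\rho(f,q)>1$. Fix $r>1$ and loads as in (2) whose three ratios are at least $r$. We construct a random instance on which every online algorithm has expected cost at least $(r/16)\,\mathbb E[\mathrm{OPT}]$, which suffices.

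As noted above, $x_3<v$. By continuity we can decrease $x_3$ until $f(x_3)=rf(x_2)$, and this does not decrease $e(x_3)$. Set

$$n=\lfloor x_3/x_1\rfloor\le q,\qquad B=\lfloor x_4/x_1\rfloor,\qquad \theta=x_2/x_3 .$$

All tasks have demand $x_1$. The idea is that a deadline does not tell the algorithm whether a good opportunity for grouping will occur before it.

### 4.1 The instance

We define recursively a random *$c$-block* of length at most $D_c$. A 0-block is a single period, called a *tick*, and $D_0=1$. For $c\ge1$, let

$$E_c=D_{c-1}+B^{c-1},\qquad D_c=2^BE_c .$$

A $c$-block consists of $B$ consecutive rounds followed by $B^{c-1}$ *closing periods*. Round $k\in\{1,\dots,B\}$, starting in period $s$, proceeds as follows.

1. Release a task of duration $B^{c-1}$ with window $[s,s+2^{B-k}E_c)$.
2. Generate a $(c-1)$-block starting in period $s$.
3. After that block, toss an independent coin. With probability $\theta$ the task *expires*: the round continues, without further releases, to the end of its window. These additional periods are its *tail*. Otherwise the task *survives* and the round ends at once.

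Round $k$ lasts at most $2^{B-k}E_c$ periods, so the block has length at most $D_c$. If the task of round $k$ survives, the time from its release to the end of the block is at most

$$D_{c-1}+\sum_{k'>k}2^{B-k'}E_c+B^{c-1}=2^{B-k}E_c .$$

Its window therefore contains the closing periods of the block.

The instance is one $n$-block. It has at most $n$ distinct durations and $N=B^n$ ticks. The durations of its tasks sum to $nN$, and it has $nN/B$ closing periods in all.

### 4.2 Offline and online costs

Run each expiring task on the ticks of the block generated in its round. Each tick lies in $n$ rounds, so its load is at most $x_3$ and has mean $\theta nx_1\le x_2$. For $\ell\le x_3$ we have $f(\ell)\le f(x_2)+\ell e(x_2)$. Hence the ticks cost at most $2Nf(x_2)$ in expectation.

Run the surviving tasks of the $B$ rounds of each block together in its closing periods. Since $B\ge x_4/(2x_1)$, this costs at most

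$$\frac{nN}{B}f(x_4)\le 2Nx_3e(x_4)\le \frac{2Nf(x_3)}{r}=2Nf(x_2).$$

Thus $\mathbb E[\mathrm{OPT}]\le4Nf(x_2)$.

Now consider an online algorithm of cost ALG. Call a released task *undecided* until its coin is tossed. At most $n$ tasks are undecided in any period. If the algorithm runs $k_t$ of them in period $t$, then $f(\ell_t)\ge k_tx_1e(x_3)$. Conditionally on the past and on the algorithm's choice in period $t$, each of them expires with probability $\theta$.

An expiring task can run only while undecided or in its tail, and distinct tails are disjoint. Counting the work of the expiring tasks gives

$$
\theta nN\le \mathbb E\sum_t\big(\theta k_t+\mathbf 1[\ell_t>0]\big)
\le \mathbb E[\mathrm{ALG}]\left(\frac{\theta}{x_1e(x_3)}+\frac1{x_1e(x_1)}\right).
$$

Multiplying by $x_1/x_2$ and using $nx_1\ge x_3/2$, we obtain

$$
\frac N2\le \mathbb E[\mathrm{ALG}]\left(\frac1{f(x_3)}+\frac1{x_2e(x_1)}\right)\le\frac{2\,\mathbb E[\mathrm{ALG}]}{rf(x_2)} .
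$$

Hence $\mathbb E[\mathrm{ALG}]\ge rNf(x_2)/4\ge(r/16)\,\mathbb E[\mathrm{OPT}]$. ■

## 5 A matching algorithm

This section proves Theorem 3.1(b). Write $\rho=\rho(f,q)$ and $e_*=\inf_{x>0}e(x)$, and let

$$X=\sup\{x:\ 0<x\le v,\ e(x)>\rho e_*\}\in[0,\infty],$$

with $X=0$ if the set is empty. We use two minorants of $f$:

$$
\varphi(x)=f(\min\{x,X\}),\qquad
\psi(x)=\begin{cases}e_*x&\text{if }x\le v,\\ f(x)&\text{if }x>v.\end{cases}
$$

The function $\varphi$ is nondecreasing and $\varphi(x)/x$ is nonincreasing, so $\varphi$ is subadditive. The definition of $X$, with continuity at $X$ when $0<X<v$, gives

$$f(x)\le\rho\,\psi(x)\qquad\text{for all }x\ge X. \tag{4}$$

### 5.1 Description

A task is *large* if $b_i>X$ and *small* otherwise. On release, every task *reserves* the $p_i$ periods of its window with the least reserved demand so far. Simultaneous releases are handled one at a time. Large tasks run exactly in their reserved periods.

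A period is *heavy* if the pending small tasks have total demand greater than $X$, and *light* otherwise. A *stretch* is a maximal sequence of consecutive heavy periods.

**Heavy periods.** Run every pending small task released before the current stretch. Also run every pending small task that was released during the stretch and has reserved this period. Then add further pending small tasks, if necessary, until the small tasks running have total demand at least $X$.

**Light periods.** Only pending small tasks take part in the following steps. They are ordered by deadline, with ties broken by order of arrival. Each carries a *level*, which is a power of two with a possibly negative exponent. For each integer $h$ there is an *account* $h$, whose balance is initially zero.

1. *Update the levels.* A task without a level receives the least power of two that is at least its demand. Then, in each class, scan the levels $\lambda$ upward. Among the tasks at level $\lambda$, keep the longest prefix of total demand at most $\lambda$, and move the others to level $2\lambda$.
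2. *Issue requests.* Task $j$ is *urgent* in period $t$ if $d_j-t\le P_j$. In each class that has an urgent task, choose an urgent task $j$ of highest level $\lambda$ and issue the *request* $(t,j,\lambda)$. Its *batch* consists of all tasks of this class with level at most $\lambda$. Add its *price* $\varphi(\lambda)$ to account $h(\lambda)=\lceil\log_2\varphi(q\lambda)\rceil$.
3. *Serve the requests.* For each account $h$ whose balance is at least $2^h$, perform a *joint service*: run all tasks, of every class, whose level $\lambda$ satisfies $h(\lambda)\le h$, and reset this balance to zero. For each other account, run the batches of its new requests.

A task selected several times in a period runs once. Levels never decrease, and the batch of every request is run in either case of Step 3.

The schedule is feasible. This is clear for large tasks. A small task released during a stretch keeps up with its reservation until the stretch ends, so its remaining duration does not exceed its remaining window. After that, or from the start if it is released in a light period, it runs whenever these two quantities are equal. Indeed, in a light period it is then urgent, and in a heavy period it predates the stretch.

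### 5.2 Periods of load at least X

Let $R_t$ be the total demand that eventually reserves period $t$.

**Lemma 5.1** *We have $\sum_t\psi(R_t)\le\gamma_K\mathrm{LP}$, where $\gamma_K=2K^{1+\lceil\log_2(1+K^2)\rceil}$.*

**Proof** The function $u(x)=\psi(x)/x$ equals $e(\max\{x,v\})$ if $v<\infty$ and is constant otherwise. It is therefore nondecreasing and satisfies $u(2x)\le(K/2)u(x)$. Consequently $F(x)=\int_0^xu$ is convex, and $F(x)\ge\psi(x/2)\ge\psi(x)/K$.

Let $x_{it}=\sum_{S\ni i}y_{St}$. These numbers lie in $[0,1]$ and sum to $p_i$. By convexity, task $i$ reserves the $p_i$ periods in which it increases $F$ least. It thus increases the sum of $F$ over the reserved demands by at most $\sum_tx_{it}b_iu(R_t+b_i)$. Summing over tasks gives

$$\frac1K\sum_t\psi(R_t)\le\sum_tF(R_t)\le\sum_{S\neq\emptyset,\,t}y_{St}\,b(S)\,u(R_t+b(S)).$$

If $b(S)\le R_t/K^2$, then $b(S)u(R_t+b(S))\le\psi(R_t)/(2K)$. Otherwise this product is at most

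$$\psi((1+K^2)b(S))\le K^{\lceil\log_2(1+K^2)\rceil}f(b(S)).$$

Since $\sum_Sy_{St}=1$, rearranging proves the lemma. ■

**Lemma 5.2** *The periods with $\ell_t\ge X$ cost at most $K^2(\gamma_K+1)\rho\,\mathrm{LP}$ in total.*

**Proof** We may assume $X<\infty$. The pending small tasks that predate a stretch were pending in the preceding light period, so their total demand is at most $X$. If further tasks are added in a heavy period, the small tasks running have total demand at most $2X$. In a light period they have total demand at most $X$. Hence $\ell_t\le R_t+2X$ in every period.

For $\ell_t\ge X$, inequality (4) now gives

$$f(\ell_t)\le\rho\,\psi(4\max\{R_t,X\})\le\rho K^2\big(\psi(R_t)+e_*\ell_t\big).$$

Finally, $e_*\sum_t\ell_t=e_*\sum_ib_ip_i\le\mathrm{LP}$, and Lemma 5.1 applies. ■

### 5.3 Periods of load below X

Assume $X>0$. A period of load below $X$ is light and runs no large task, and its cost is $\varphi(\ell_t)$.

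After Step 1, the tasks of one class with level at most $\lambda$ have total demand at most $2\lambda$. We charge $2\varphi(\lambda)$ for a batch of level $\lambda$ that is run without a joint service of its account. If $\lambda$ is the highest level run by a joint service of account $h$, that service has demand at most $2q\lambda$, and $\varphi(2q\lambda)\le2^{h+1}$. We charge $2^{h+1}$ for it. By subadditivity, these charges cover the cost of all periods of load below $X$.

For each account $h$, cut the time axis after each of its joint services, and call the pieces its *phases*. The batches charged in a phase have total price below $2^h$. A joint service occurs only once the total price reaches $2^h$. Therefore

$$\text{charge of a phase}\le4\min\{2^h,\ \text{total price of its requests}\}. \tag{5}$$

The definition of $\rho$ enters through the next lemma. Up to a factor $\rho$, any load either costs enough to pay for a joint service, or has a unit cost as high as that of a separate batch.

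**Lemma 5.3** *Let $\lambda,\ell>0$. If $\varphi(q\lambda)>\rho\varphi(\ell)$, then $\varphi(\lambda)/\lambda\le\rho\,\varphi(\ell)/\ell$.*

**Proof** The hypothesis implies $\ell<\min\{q\lambda,X\}$. If the conclusion fails, then $\lambda<\ell$ and $e(\lambda)>\rho e(\ell)$. By continuity there is a $z$ with $\ell<z<\min\{q\lambda,X\}$ and $f(z)>\rho f(\ell)$. Since $z<X$, we have $e(z)>\rho e_*$. Hence $e(z)>\rho e(w)$ for some $w$, and necessarily $w>z$. The loads $(\lambda,\ell,z,w)$ make all three ratios in (2) greater than $\rho$, a contradiction. ■

**Lemma 5.4** *Let $(t,j,\lambda)$ be a request, and let $\tau\le t$ be the period in which $j$ reached level $\lambda$. There is a set $Z$ of tasks of the class of $j$, all pending in period $\tau$, such that:*

*(a) $b(Z)>\lambda/2$, and $d_i\le d_j$ for all $i\in Z$;*

*(b) no task of $Z$ has a level above $\lambda$ in any period up to $t$;*

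*(c) every task of $Z$ has level at least $\lambda/2$ after Step 1 of period $\tau$.*

**Proof** If $\lambda$ is the initial level of $j$, take $Z=\{j\}$. Otherwise, consider the tasks of its class at level $\lambda/2$ just before $j$ was moved, and let $Z$ be their prefix ending at $j$. Properties (a) and (c) follow from Step 1. Suppose that some $i\in Z$ is later moved from $\lambda$ to $2\lambda$, by period $t$. At that moment $j$ is pending at level $\lambda$ and does not precede $i$, so $j$ is moved as well. This is impossible, which proves (b). ■

We call the members of $Z$ the *witnesses* of the request.

**Lemma 5.5** *Task $i$ is a witness of at most $3P_i$ requests.*

**Proof** A class issues at most one request per period. If a witness $i$ is pending when the request is issued, it belongs to the batch by Lemma 5.4(b). This happens at most $p_i\le P_i$ times.

Consider the requests witnessed by $i$ and issued after its completion. By (b) and (c), the level of such a request is either the final level of $i$ or twice that level. Fix one of these two values $\lambda$. Let $t_1<\dots<t_m$ be the periods of the corresponding requests, and let $j$ and $\tau$ belong to the last one. Task $i$ was pending in period $\tau$, so $\tau<t_1$. Task $j$ is pending at level $\lambda$ from $\tau$ to $t_m$, and thus runs in all $m$ batches. Hence $m\le p_j\le P_i$. ■

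For a set $J$ of periods, define

$$\mu_h(J)=\sum_{t\in J}\ \sum_{S:\ \varphi(b(S))\ge2^{h-1}/\rho}y_{St},$$

and let $\bar\mu_h$ be its value on the whole time axis. A request of account $h$ is *covered* if some witness $i$ satisfies $\mu_h(W_i)\ge p_i/2$.

**Lemma 5.6** *The uncovered requests have total price at most $24\rho\,\mathrm{LP}$.*

**Proof** Give task $i$ the cost share

$$s_i=\sum_t\sum_{S\ni i}y_{St}\,b_i\,\frac{\varphi(b(S))}{b(S)} .$$

Since $\varphi\le f$, we have $\sum_is_i\le\mathrm{LP}$.

Let $(t,j,\lambda)$ be an uncovered request of account $h$. Each witness $i$ has $y$-weight at least $p_i/2\ge P_i/4$ on sets $S\ni i$ with

$$\varphi(b(S))<2^{h-1}/\rho<\varphi(q\lambda)/\rho .$$

Lemma 5.3 gives $s_i\ge P_ib_i\varphi(\lambda)/(4\rho\lambda)$. As $b(Z)>\lambda/2$, it follows that

$$\varphi(\lambda)\le8\rho\sum_{i\in Z}s_i/P_i .$$

Sum over the uncovered requests and apply Lemma 5.5. ■

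**Lemma 5.7** *At most $24\bar\mu_h$ phases of account $h$ contain a covered request of that account.*

**Proof** Let $(t,j,\lambda)$ be such a request, with class $P$, and let $i$ be a witness with $\mu_h(W_i)\ge p_i/2$. Set $J=[r_i,t+P)$. Since $d_i\le d_j\le t+P$, the interval $J$ contains both $t$ and $W_i$. Hence $\mu_h(J)\ge P/4$.

We count the joint services of account $h$ in $J$. They occur only in light periods, when every pending small task has a level.

- Each one in $[r_i,\tau)$ runs $i$, by Lemma 5.4(b). Since $i$ is still pending in period $\tau$, there are fewer than $P$.
- Each one in $[\tau,t)$ runs $j$, so there are again fewer than $P$.
- There are at most $P$ in $[t,t+P)$.

Thus $J$ meets at most $3P\le12\mu_h(J)$ phases.

Apply the covering fact to the intervals $J$ of all covered requests of account $h$. Every phase containing such a request meets an interval of the subfamily, and the values $\mu_h(J)$ in the subfamily sum to at most $2\bar\mu_h$. ■

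**Proof of Theorem 3.1(b)** By (5) and Lemma 5.6, the phases without a covered request have total charge at most $96\rho\,\mathrm{LP}$. By (5) and Lemma 5.7, the other phases have total charge at most

$$
96\sum_h2^h\bar\mu_h=96\sum_{S,t}y_{St}\sum_{h:\ 2^h\le2\rho\varphi(b(S))}2^h\le384\rho\,\mathrm{LP}.
$$

Adding the bound of Lemma 5.2 proves the theorem with $c_K=480+K^2(\gamma_K+1)$. ■

## 6 Arbitrary efficiency functions

### 6.1 A logarithmic ratio for doubling costs

We use the Hardy-Littlewood maximal theorem [7] in the following form. For $g:\mathbb Z\to\mathbb R_+$, let $Mg(t)$ be the supremum of the averages of $g$ over the finite intervals containing $t$. Then $\|Mg\|_s\le C_s\|g\|_s$ for every $1<s<\infty$.

**Proof of Theorem 3.3(a)** Let $\beta=2\log_2K\ge2$. The symbol $\lesssim$ hides factors depending only on $K$, and $\lambda$ ranges over powers of two.

A *$\lambda$-group* is a set of tasks of total demand at most $2\lambda$, labeled with $\lambda$. Suppose that period $t$ receives $N_{\lambda t}$ such groups for each $\lambda$, and put $H=\max_\lambda\lambda N_{\lambda t}^2$. Its load is at most $2\sum_{\lambda\le H}\sqrt{\lambda H}\le8H$. By the doubling condition, the cost of the schedule is therefore $\lesssim\Psi$, where

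$$\Psi=\sum_{\lambda,t}f(\lambda)N_{\lambda t}^\beta .$$

*The algorithm.* Let $B_i\ge1$ be the largest power of two with $2B_ip_i\le|W_i|$, or $B_i=1$ if there is none. A *frame* of length $B$ is an interval $[kB,(k+1)B)$ with $k$ an integer. Task $i$ *belongs* to every frame of length $B_i$ contained in $W_i$. There are at least $p_i$ such frames, and $|W_i|\le4B_ip_i$.

At the start of a frame $Q$, all its tasks are known. Partition them into groups and place the groups in periods of $Q$ so as to minimize the increase of $\Psi$. Frames with a common start are handled in turn. Completed tasks are omitted when the plan is executed, which can only lower its cost.

*A comparison plan.* Let $m_i$ be a median of $b(S)$ under the probability weights $y_{St}/p_i$ on the pairs $(S,t)$ with $i\in S$. Let $\Lambda_i$ be $m_i$ rounded up to a power of two. For $\lambda\le\Lambda_i$, set

$$w_{i\lambda}=\frac{2b_i}{p_i}\sum_t\ \sum_{S\ni i:\ \lambda/2<b(S)\le\lambda}y_{St},$$

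and set $w_{i\lambda}=0$ otherwise. Then $\sum_\lambda w_{i\lambda}\ge b_i$, and $w_{i\lambda}=0$ for $\lambda<b_i$. For a frame $Q$ with at least one task, let $w_{Q\lambda}$ be the sum of $w_{i\lambda}$ and $\Lambda_Q$ the maximum of $\Lambda_i$ over its tasks.

Take the values $\lambda$ in decreasing order and the tasks of $Q$ by decreasing demand. For each $\lambda$, fill up to $\lceil w_{Q\lambda}/\lambda\rceil$ groups, closing a group as soon as its demand reaches $\lambda$. The tasks with $b_i>\lambda$ have total demand at most $\sum_{\lambda'>\lambda}w_{Q\lambda'}$, so they are packed before $\lambda$ is reached. Hence we obtain $\lambda$-groups, and all tasks are eventually packed.

Merge one group of each label used into a single $2\Lambda_Q$-group. The number of $\lambda$-groups is now

$$n_{Q\lambda}\le w_{Q\lambda}/\lambda+\mathbf 1[\lambda=2\Lambda_Q].$$

Spread them evenly over $Q$, with a uniformly random cyclic shift. A period receives $\xi\in\{\lfloor z\rfloor,\lceil z\rceil\}$ of them, where $\mathbb E\xi=z=n_{Q\lambda}/|Q|$. We have

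$$\mathbb E[(N+\xi)^\beta-N^\beta]\lesssim zN^{\beta-1}+z+z^\beta .$$

The algorithm increases $\Psi$ by no more than this plan does on average. Summing over frames, with $z_{\lambda t}=\sum_{Q\ni t}n_{Q\lambda}/|Q|$ and with the final values $N_{\lambda t}$, gives

$$\Psi\lesssim\sum_{\lambda,t}f(\lambda)\big(z_{\lambda t}N_{\lambda t}^{\beta-1}+z_{\lambda t}+z_{\lambda t}^\beta\big).$$

By Young's inequality the first term can be absorbed in the left-hand side, at the expense of a larger multiple of the third.

Put $U_{\lambda t}=\sum_{Q\ni t}w_{Q\lambda}/(\lambda|Q|)$. The merged groups contribute at most $\sum_{Q\ni t}1/|Q|\le2$ to $z_{\lambda t}$, so the $\beta$-th power of their contribution is at most a constant times that contribution. It follows that

$$\Psi\lesssim\sum_{\lambda,t}f(\lambda)\big(U_{\lambda t}+U_{\lambda t}^\beta\big)+\sum_Qf(2\Lambda_Q). \tag{6}$$

*The first sum.* Let $Y_{\lambda t}\le1$ be the total of $y_{St}$ over the sets with $\lambda/2<b(S)\le\lambda$. For every $g\ge0$,

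$$\sum_tU_{\lambda t}g(t)\le\sum_i\frac{4p_iw_{i\lambda}}{\lambda|W_i|}\sum_{t\in W_i}g(t)\le8\sum_tY_{\lambda t}Mg(t).$$

Taking $g=1$ gives $\sum_tU_{\lambda t}\le8\sum_tY_{\lambda t}$. Hölder's inequality, the maximal theorem with $s=\beta/(\beta-1)$, and duality give

$$\sum_tU_{\lambda t}^\beta\lesssim\sum_tY_{\lambda t}^\beta\le\sum_tY_{\lambda t}.$$

As $\sum_{\lambda,t}f(\lambda)Y_{\lambda t}\le K\,\mathrm{LP}$, the first sum in (6) is $\lesssim\mathrm{LP}$.

*The second sum.* Let $a_Q$ be the maximum of $f(m_i)$ over the tasks of $Q$, so that $f(2\Lambda_Q)\le K^2a_Q$. Fix a length $B$ and a number $a>0$. Let $G(a)$ be the total $y$-weight of the pairs $(S,t)$ with $f(b(S))\ge a$.

Each frame of length $B$ with $a_Q\ge a$ lies in the window of a task with $B_i=B$ and $f(m_i)\ge a$. Such a window carries at least $p_i/2\ge|W_i|/(8B)$ of the weight counted by $G(a)$. By the covering fact, there are at most $16G(a)$ such frames. Integrating over $a$ gives $\sum_{|Q|=B}a_Q\le16\,\mathrm{LP}$. There are at most $1+\log_2T$ lengths, which completes the proof. ■

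### 6.2 Necessity of the hypotheses

**Proof of Theorem 3.3(b)** All durations are 1. In period 1, release a task of demand $x$ with window $\{1,2\}$ and a task of demand $2x$ with window $\{1,2,3\}$. With probability $1/2$, continue with a task of demand $2x$ and window $\{2\}$. Otherwise, continue with two tasks of demand $x$ and windows $\{2\}$ and $\{3\}$. In both cases all loads can be kept at most $2x$, so $\mathrm{OPT}\le3f(2x)$.

An algorithm that runs both initial tasks in period 1 creates a load of $3x$. If it postpones the first, the first continuation forces a load of at least $3x$. If it postpones the second, the second continuation does. Its ratio is thus at least $f(3x)/(6f(2x))$. If this quantity is bounded over all $x$, then $f$ is doubling. ■

**Proof of Theorem 3.3(c)** Fix an integer $m\ge2$, and let $L_k=(8m)^{m^2-k+1}$. In round $k=1,\dots,m^2$, release $L_k$ unit tasks of demand $(mL_k)^{-1/2}$ with a common window of length $L_k$. The last $L_k/(4m)$ periods of this window form its *tail* and the others its *head*. After the head, the round continues through the tail with probability $1/m$, and otherwise ends at once. One closing period follows the last round.

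If round $k$ ends early, the rest of the construction takes at most $\sum_{k'=k+1}^{m^2+1}L_{k'}\le L_k/(4m)$ periods. The tasks of all such rounds can therefore run in the closing period, at total cost at most 1. In any other round, running one task per period costs $1/m$. Hence $\mathbb E[\mathrm{OPT}]\le2$.

By the Cauchy-Schwarz inequality, running a total demand $D$ within $L$ periods costs at least $\min\{1,D^2/L\}$. The tasks of round $k$ have total demand $\sqrt{L_k/m}$. An algorithm that runs at least half of them in the head pays at least $1/(4m)$ there. Otherwise, with probability $1/m$, the round includes its tail and the algorithm pays at least 1 in it. The rounds are disjoint in time, so the expected cost is at least $m/4$. The ratio is at least $m/8$, with $T=(8m)^{m^2}$. ■

## 7 Conclusions

For every doubling cost with single-peaked efficiency, the loss caused by not knowing future tasks is $\rho(f,q)$, up to a factor depending only on the doubling constant. It can be read from the cost curve before any task is known. A fixed charge followed by a convex doubling cost leads to a constant loss, whereas a choice between two affine sources can lead to a loss of order $\sqrt q$. Because our guarantees hold against the Dantzig-Wolfe relaxation, they also bound the integrality gap of the extended formulation of [11].

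We have not optimized the constants, and the algorithm of Section 5 needs a bound on the number of duration classes. For doubling costs with several efficiency peaks, the worst ratio remains between $\sqrt{\log T/\log\log T}$ and $\log T$ in order of magnitude. Closing this gap and allowing reversible sources are natural next steps.
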